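# On a Necessary and Sufficient Condition for Mean Convergence of Stochastic Approximation Processes with Markov Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Robbins–Monro processes in a Hilbert space, driven by a stationary Harris recurrent Markov chain that does not depend on the iterates. The gains decrease to zero and their reciprocals have bounded increments. Fix $p>1$ and an integrable function $L\ge1$ of the state of the chain. We show that *all* such processes with a stable mean flow and with Lipschitz and growth constants $O(L)$ converge in $L^p$ if and only if certain explicit products, stopped at hitting times, have finite $p$-th moments. Under exponential stability the same condition gives rates. We also give the corresponding criterion for small constant gains.

## 1. Introduction

In this paper we determine which Markov noises allow the Robbins–Monro (RM) process to converge in the mean, without projection and without a boundedness assumption. In [14], M. Watanabe extends the lemmas of Derman and Sacks [5] to perturbations that are small only over windows $\sum_{i=n}^k a_i\le T$. He deduces the following result, which we state in outline.

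**Theorem A.** *Consider an RM process in a Hilbert space with $a_n\to0$ and $\sum a_n=\infty$. Let the regression function $M$ have linear growth, and let $\langle x,M(x)\rangle/(1+|x|^2)$ have a positive lower bound outside each neighbourhood of $0$. Suppose that the errors have conditional mean at most $\gamma_n(1+|X_n|)$ and conditional second moment at most $\delta_n(1+|X_n|^2)$. If the sums of $a_i\gamma_i+a_i^2\delta_i$ over windows tend to $0$, then $E|X_n|^2\to0$.*

For Markov observations the conditional mean of the error is not small, so Theorem A does not apply. Almost sure convergence is known in considerable generality [1], [9]. Convergence in the mean is more delicate, because one rare excursion of the chain can multiply the error by an enormous factor. Moment bounds are known for geometrically mixing chains with bounded coefficients [12], and under strong moment or drift conditions for unbounded coefficients [6], [7]. The closest result is due to Borkar, Chen, Devraj, Kontoyiannis and Meyn [2]; see also [8]. We again state it in outline.

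**Theorem B.** *Let the chain satisfy the Donsker–Varadhan drift condition, which has the form $PV\le e^{-W}V$ off a small set. Let the observation at state $y$ have Lipschitz constant $L(y)=o(W(y))$. Then, under stability and gain conditions, the RM process in $\mathbb R^d$ converges in $L^4$ and its normalized covariance converges.*

The same paper shows that geometric ergodicity is not enough.

**Example C.** *There is a scalar linear RM process with gain $1/n$, driven by an M/M/1 queue with $L(y)$ of order $y$, which converges almost surely while its second moment diverges.*

To our knowledge, no necessary and sufficient condition has been given. Theorem 1 gives one, for chains that do not depend on the iterates and for the class of all stable processes with a given bound $L$. The condition concerns a single excursion of the chain. Theorem 2 shows that, under the usual stability and smoothness assumptions, it also yields the rate and the asymptotic covariance. Theorem 3 treats constant gains.

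In Section 4 we obtain the following consequences.

* In the setting of Theorem B, for noise independent of the iterates, $L=o(W)$ can be relaxed to $L^p=O(e^W)$ for convergence in $L^p$.
* For gains of order $n^{-\rho}$, a geometric drift function $V$ suffices when $L=o((\log V)^\rho)$. This is sharp, and Example C lies exactly on the boundary.
* For bounded $L$, an aperiodic chain and the same gains, the condition says that the mixing coefficients decay faster than every exponential of $a_1+\dots+a_n$.

The proofs use a recursion over windows as in [14], the Poisson equation as in [1], and a decomposition at return times as in [10]. The new points are a comparison of every excursion with the first one, which loses no integrability, the selection of the return set, and a Lyapunov quantity that looks ahead to the next return.

## 2. Main theorems

Throughout, $\{\xi_n\}_{n\ge0}$ is a Markov chain with kernel $P$ on a countably generated measurable space $\mathcal Y$, and $\{\mathcal F_n\}$ is its filtration. Put $\tau_A=\min\{n\ge1:\xi_n\in A\}$. We assume that the chain is positive Harris recurrent. That is, it has an invariant probability $\pi$, and $\tau_A<\infty$ a.s. from every starting point whenever $\pi(A)>0$. The chain may be periodic.

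The symbols $E$, $\Pr$ and $\|\cdot\|_p$ refer to the stationary chain, and $E_y$ to the chain started at $y$. A set $C$ is *small* if $\pi(C)>0$ and $P^\ell(y,\cdot)\ge\nu$ for all $y\in C$, for some $\ell\ge1$ and some nonzero measure $\nu$. Small sets exist [11, Theorem 5.2.2].

We fix a $\pi$-integrable function $L:\mathcal Y\to[1,\infty)$ and a number $p>1$, and put $q=\min\{1/2,\,1-1/p\}$. Let $H$ be a real separable Hilbert space with norm $|\cdot|$. The RM process is

$$X_n=X_{n-1}-a_nF(X_{n-1},\xi_n),\qquad n\ge1, \tag{2.1}$$

where $X_0\in H$ is constant and $F:H\times\mathcal Y\to H$ is measurable. We use the following assumptions.

**A1.** The gains $a_n>0$ are nonincreasing, $a_n\to0$, and $\gamma=\limsup_n(a_{n+1}^{-1}-a_n^{-1})<\infty$.

**A2.** For some $c_1>0$, $\ |F(0,y)|\le c_1L(y)$ and $|F(x,y)-F(x',y)|\le c_1L(y)|x-x'|$.

Put $M(x)=\int F(x,y)\pi(dy)$, and let $\phi_t$ be the flow of $\dot x=-M(x)$.

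**A3.** $M$ has a root $\theta$ such that
$$\eta(t)=\sup_x\frac{|\phi_t(x)-\theta|}{1+|x-\theta|}\to0\qquad(t\to\infty).$$

**A4.** $M$ has a root $\theta$ such that $|\phi_t(x)-\theta|\le K_1e^{-\lambda t}|x-\theta|$ for some $K_1\ge1$ and $\lambda>0$.

Assumption A1 holds for $a_n=an^{-\rho}$ with $0<\rho\le1$. Define

$$t_n=\sum_{k=1}^na_k,\qquad \Pi_{m,n}(c)=\prod_{k=m+1}^n\bigl(1+ca_kL(\xi_k)\bigr).$$

A *test process* is a scalar process

$$x_n=(1-a_n\varphi(\xi_n))\,x_{n-1},\qquad x_0=1, \tag{2.2}$$

where $\varphi$ is measurable, $\varphi/L$ is bounded and $\int\varphi\,d\pi>0$.

**Theorem 1.** *Under* A1, *the following statements are equivalent.*

(i) *For every $c>0$ and every set $A$ with $\pi(A)>0$,*
$$E\prod_{k=1}^{\tau_A}\bigl(1+ca_kL(\xi_k)\bigr)^p<\infty. \tag{2.3}$$

(ii) *For every $c>0$ there is a small set $C$ such that $y\mapsto E_y\Pi_{0,\tau_C}(c)^p$ is bounded on $C$ and $\pi$-integrable.*

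(iii) *For every $H$, every $X_0$ and every $F$ satisfying* A2 *and* A3, $\ E|X_n-\theta|^p\to0$.

(iv) *Every test process satisfies $\limsup_nE|x_n|^p<\infty$.*

**Theorem 2.** *Suppose that* A1, A2, A4 *and the conditions of Theorem 1 hold, and that $q\gamma<\lambda$.*

(i) *We have $\|X_n-\theta\|_p=O(a_n^q)$.*

(ii) *Suppose also that $p>2$, that $a_{n+1}^{-1}-a_n^{-1}\to\gamma$, and that $M$ has a Fréchet derivative $\Gamma$ at $\theta$. Then $S=\lim_n n^{-1}\operatorname{Cov}\sum_{k\le n}F(\theta,\xi_k)$ exists, and in trace norm*
$$a_n^{-1}E[(X_n-\theta)\otimes(X_n-\theta)]\to\int_0^\infty e^{\gamma t}e^{-t\Gamma}Se^{-t\Gamma^*}dt.$$

(iii) *Suppose further that $p\ge4$, that $a_n=an^{-\rho}$ with $1/2<\rho<1$, and that $M(x)=\Gamma(x-\theta)+O(|x-\theta|^2)$. Then $\bar X_n=n^{-1}\sum_{k=1}^nX_k$ satisfies, in trace norm,*
$$nE[(\bar X_n-\theta)\otimes(\bar X_n-\theta)]\to\Gamma^{-1}S(\Gamma^{-1})^*.$$

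**Theorem 3.** *For constant gains $a_n\equiv a$, the following statements are equivalent.*

(i) *For every $A$ with $\pi(A)>0$ there is $\varepsilon>0$ with $E\prod_{k=1}^{\tau_A}(1+\varepsilon L(\xi_k))^p<\infty$.*

(ii) *For some $\varepsilon>0$ and some small set $C$, the function $y\mapsto E_y\prod_{k=1}^{\tau_C}(1+\varepsilon L(\xi_k))^p$ is bounded on $C$ and $\pi$-integrable.*

(iii) *For every $H$, every $X_0$ and every $F$ satisfying* A2 *and* A4, $\ \limsup_n\|X_n-\theta\|_p=O(a^q)$ *as $a\to0$.*

(iv) *Every test process satisfies $\limsup_nE|x_n|^p<\infty$ for all sufficiently small $a$.*

**Remark 1.** For Lipschitz $M$, the condition of Theorem A gives $|\phi_t(x)|\le\max\{\varepsilon,e^{-\lambda(\varepsilon)t}|x|\}$ for each $\varepsilon>0$, and hence A3. In $\mathbb R^d$, the hypotheses of Borkar and Meyn [3] give $|\phi_t(x)|\le K(1+e^{-\lambda t}|x|)$ and $\phi_t\to\theta$ uniformly on bounded sets. So they also imply A3.

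**Remark 2.** For $p=2$, Theorems 1 and 2 form a dichotomy. Either some stable scalar linear process has unbounded second moments, or every process satisfying A2, A4 and $\gamma<2\lambda$ has mean square error $O(a_n)$, as with independent data.

**Remark 3.** The proofs of Theorem 1(iii) and Theorem 2(i) apply to any initial law of the chain that integrates the functions in Theorem 1(ii).

## 3. Proof of Theorems

The letter $K$ denotes nonrandom constants that do not depend on time indices. Assumption A1 gives

$$a_n^{-1}\le Kn,\qquad n\le e^{Kt_n},\qquad 0\le a_m-a_{m+k}\le Kka_m^2. \tag{3.1}$$

Since $a_k/a_{k+1}=1+a_k(a_{k+1}^{-1}-a_k^{-1})$, for each $\gamma'>\gamma$ we have

$$a_m/a_n\le Ke^{\gamma'(t_n-t_m)}\qquad(1\le m\le n). \tag{3.2}$$

Since $L\ge1$ and $a_k\le a_1$, for all $c,\kappa\ge0$ there is $c'$ with

$$e^{\kappa a_k}(1+ca_kL)\le1+c'a_kL\qquad(k\ge1). \tag{3.3}$$

Thus any power of $n$ or of $e^{t_n}$ can be absorbed into $\Pi_{0,n}(c)$ by increasing $c$.

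**Lemma 3.0.** *If $0\le v_k\le\min\{1,\vartheta\}\,w_k$ for finitely many $k$, then*
$$\prod(1+v_k)-1\le\vartheta\prod(1+w_k),\qquad \prod(1+v_k)-1-\sum v_k\le\vartheta^2\prod(1+w_k).$$

*Proof.* Expand the products. A monomial of degree $j$ in the $v_k$ is at most $\min\{1,\vartheta\}^j$ times the same monomial in the $w_k$. ∎

### Proof of Theorem 1

**(iii) implies (iv).** Take $F(x,y)=\varphi(y)x$.

**(iv) implies (i).** Shrinking $A$ increases the left side of (2.3), so we may suppose that $L$ is bounded on $A$. Choose $c'$ with $n^2\Pi_{0,n}(c)\le\Pi_{0,n}(c')$. Let $\varphi=-c'L$ off $A$ and $\varphi=B$ on $A$. Here the constant $B$ is so large that $\int\varphi\,d\pi>0$, and $a_kB\ne1$ for every $k$.

Each factor in (2.2) is bounded away from $0$ in absolute value. So finiteness of $E|x_n|^p$ for large $n$ implies it for all $n$, and (iv) gives $\sup_nE|x_n|^p<\infty$. On $\{\tau_A>n\}$ we have $x_n=\Pi_{0,n}(c')$. Hence
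$$E\,\Pi_{0,\tau_A}(c)^p\le K\sum_{n\ge0}E[\Pi_{0,n}(c)^p;\tau_A>n]\le K+K\sum_{n\ge1}n^{-2p}<\infty.$$

**(i) implies (ii).** Apply the next lemma with $b_k=a_k$ and $\varepsilon_j\equiv c$.

**Lemma 3.1.** *Let $b_k>0$ and $\varepsilon_1\ge\varepsilon_2\ge\dots>0$. Put*
$$g_{j,A}(y)=E_y\prod_{k=1}^{\tau_A}(1+\varepsilon_jb_kL(\xi_k))^p.$$
*Suppose that for every $A$ with $\pi(A)>0$, some $g_{j,A}$ is $\pi$-integrable. Then for some $j$ and some small set $C$, the function $g_{j,C}$ is bounded on $C$ and $\pi$-integrable.*

*Proof.* The function $g_{j,A}$ decreases when $j$ or $A$ increases. Take a small set $A_0$ and put $\delta_j=2^{-j-1}\pi(A_0)$. There is a $j$ such that

$$\int g_{j,A}\,d\pi\le j\quad\text{whenever }A\subset A_0\text{ and }\pi(A_0\setminus A)\le\delta_j. \tag{3.4}$$

Otherwise, choose a violating set for each $j$, and let $A$ be their intersection. Then $\pi(A)\ge\pi(A_0)/2$, and $\int g_{i,A}\,d\pi>j$ for all $j\ge i$. This contradicts the hypothesis.

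Fix this $j$ and define
$$A_{i+1}=\{y\in A_0:g_{j,A_i}(y)\le j/\delta_j\}.$$
By monotonicity these sets decrease. By induction, (3.4) and Markov's inequality give $\pi(A_0\setminus A_i)\le\delta_j$. Hence $C=\bigcap A_i$ is small, and (3.4) applies to it. Since $\tau_{A_i}\uparrow\tau_C$, monotone convergence gives $g_{j,C}\le j/\delta_j$ on $C$. ∎

**(ii) implies (iii).** After a translation and a change of $c_1$, we may suppose that $\theta=0$. The map $M$ is Lipschitz with constant $\mu=c_1\int L\,d\pi$. When A4 is assumed, we take $c_1$ so large that $\mu\ge\lambda$. By A2 and (3.3), there is $c_2$ such that, for $m\le n$,

$$1+|X_n|\le(1+|X_m|)\,\Pi_{m,n}(c_1),\qquad e^{\mu(t_n-t_m)}\Pi_{m,n}(c_1)\le\Pi_{m,n}(c_2). \tag{3.5}$$

Choose $c_3$ with $n^3e^{\mu t_n}\Pi_{0,n}(c_2)\le\Pi_{0,n}(c_3)$ for all $n$. Let $C$ be the set given by (ii) for $c=c_3$.

For $m\ge0$, let $m'$ be the first visit to $C$ strictly after $m$. Write $\tau=m'-m$ and $\Delta=t_{m'}-t_m$, and define
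$$Z_m=\tau^2\prod_{k=1}^\tau\bigl(1+c_2a_kL(\xi_{m+k})\bigr),\qquad Z_m^*=\tau e^{\mu t_\tau}Z_m.$$
The gains here are $a_k$ and not $a_{m+k}$, so these sequences are stationary. By (ii),

$$\|Z_m^*\|_p\le K,\qquad E[(Z_m^*)^p\mid\mathcal F_m]\le K\quad\text{on }\{\xi_m\in C\}. \tag{3.6}$$

For $m\ge1$, apply Lemma 3.0 with
$$v_k=c_2a_{m+k}L(\xi_{m+k}),\qquad w_k=c_2a_kL(\xi_{m+k}),\qquad \vartheta=a_m/a_\tau\le K\tau a_m.$$
We get

$$\prod_{k\le\tau}(1+v_k)-1\le Ka_mZ_m,\qquad \prod_{k\le\tau}(1+v_k)-1-\sum_{k\le\tau}v_k\le Ka_m^2Z_m. \tag{3.7}$$

Both $c_2a_\tau\sum_{k\le\tau}L(\xi_{m+k})$ and $e^{\mu\Delta}$ are at most $\prod(1+w_k)$. Hence, for $m\ge0$,

$$\tau\sum_{k\le\tau}L(\xi_{m+k})+\tau^2e^{\mu\Delta}\le KZ_m. \tag{3.8}$$

**Lemma 3.2.** *There is a measurable $u:H\times C\to H$, with $|u(0,y)|\le K$ and $u(\cdot,y)$ $K$-Lipschitz, such that*
$$D_m(x)=\sum_{k=m+1}^{m'}\bigl(F(x,\xi_k)-M(x)\bigr)+u(x,\xi_{m'})-u(x,\xi_m)$$
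*satisfies, on $\{\xi_m\in C\}$,*
$$E[D_m(x)\mid\mathcal F_m]=0,\qquad |D_m(0)|\le KZ_m,\qquad |D_m(x)-D_m(0)|\le KZ_m|x|.$$

*Proof.* For $y\in C$ put $b(x,y)=E_y\sum_{k=1}^{\tau_C}(F(x,\xi_k)-M(x))$. By (3.6) and (3.8), $b(0,y)$ is bounded and $b(\cdot,y)$ is Lipschitz, uniformly on $C$.

Let $Q$ be the kernel of the chain observed on $C$. Kac's formula [11, Theorem 10.4.9] states that
$$\int_C\pi(dy)\,E_y\sum_{k=1}^{\tau_C}f(\xi_k)=\int f\,d\pi$$
for integrable $f$. So $\pi_C=\pi(\cdot\mid C)$ is invariant for $Q$, and $\int b(x,y)\pi_C(dy)=0$.

Replacing $(\ell,\nu)$ by $(\ell+i,\nu P^i)$ for a suitable $i$, we may suppose that $\nu(C)>0$. The kernel $\bar Q=(Q+\dots+Q^\ell)/\ell$ dominates $\ell^{-1}\nu|_C$. Hence $\bar Q^i(y,\cdot)\to\pi_C$ in total variation, geometrically and uniformly on $C$.

Let $h$ be the polynomial with $(1-s)h(s)=1-(s+\dots+s^\ell)/\ell$, and put
$$u(x,\cdot)=h(Q)\sum_{i\ge0}\bar Q^i\,b(x,\cdot).$$
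Then $u$ inherits the bounds of $b$, and $u-Qu=b$. This gives the conditional mean of $D_m(x)$. The bounds on $D_m$ follow from (3.8). ∎

When $\xi_m\in C$, we put $\widetilde X_m=X_m-a_mu(X_m,\xi_m)$.

**Lemma 3.3.** *Let $m\ge1$ and $\xi_m\in C$. For $m\le k\le m'$, $0\le s\le\Delta$ and $z\in H$,*

$$|X_k-X_m|\le Ka_mZ_m(1+|X_m|),\qquad |\phi_s(z)-z|\le Ka_mZ_m|z|, \tag{3.9}$$

$$\bigl|\widetilde X_{m'}-\widetilde X_m+a_m\tau M(X_m)+a_mD_m(X_m)\bigr|\le Ka_m^2Z_m(1+|X_m|), \tag{3.10}$$

$$|\phi_\Delta(z)-z+a_m\tau M(z)|\le Ka_m^2Z_m|z|. \tag{3.11}$$

*Proof.* Write $x=X_m$. By induction,
$$|X_{m+k}-x|\le(1+|x|)\Bigl(\prod_{i\le k}(1+v_i)-1\Bigr),$$
and (3.7) gives the first part of (3.9).

Consider $X_{m'}=x-\sum_{k\le\tau}a_{m+k}F(X_{m+k-1},\xi_{m+k})$. Replacing each $X_{m+k-1}$ by $x$ makes an error of at most
$$(1+|x|)\sum_kv_k\Bigl(\prod_{i<k}(1+v_i)-1\Bigr)=(1+|x|)\Bigl(\prod_k(1+v_k)-1-\sum_kv_k\Bigr).$$
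By (3.7) this is at most $Ka_m^2Z_m(1+|x|)$. By (3.1) and (3.8), replacing each $a_{m+k}$ by $a_m$ makes an error of the same order. So does replacing $a_{m'}u(X_{m'},\xi_{m'})$ by $a_mu(x,\xi_{m'})$. The definition of $D_m$ now gives (3.10).

For the flow we have
$$|\phi_s(z)-z|\le\mu\Delta e^{\mu\Delta}|z|,\qquad |\phi_\Delta(z)-z+\Delta M(z)|\le\mu^2\Delta^2e^{\mu\Delta}|z|.$$
Also $0\le a_m\tau-\Delta\le K\tau^2a_m^2$. The remaining assertions follow from (3.8). ∎

For $n\ge1$ let $\sigma_n=\min\{k\ge n:\xi_k\in C\}$, and define

$$R_n=(1+|X_n|)\,\Pi_{n,\sigma_n}(c_2)-1,\qquad r_n=\|R_n\|_p.$$

Then $R_n\ge|X_k|$ for $n\le k\le\sigma_n$. Also $1+R_n\le(1+|X_0|)\Pi_{0,\sigma_n}(c_2)$, and $\sigma_n$ is at most the $n$-th visit to $C$ after time $0$. So (3.6) shows that $r_n<\infty$.

**Lemma 3.4.** *For each $T$ there is $K_T$ with the following property. Let $1\le m<n$ and $t_n-t_m\le T$. Conditionally on $X_m=x$ and $\xi_m=y\in C$,*
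$$\|X_n-\phi_{t_n-t_m}(x)\|_p\le K_Ta_m^q(1+|x|),\qquad \bigl\|R_n-|X_n|\bigr\|_p\le K_Ta_m^{1-1/p}(1+|x|).$$

*Proof.* Put $J=n-m$. By (3.2), $J\le T/a_n\le K_T/a_m$. Let $m=m_0<m_1<\dots$ be the successive visits to $C$, and put
$$z_j=\phi_{t_{m_j}-t_m}(x),\qquad G_j=1+|X_{m_j}|+|z_j|,\qquad e_j=\widetilde X_{m_j}-z_j.$$
By (3.9), $G_{j+1}\le(1+Ka_mZ_{m_j})G_j$. The strong Markov property and (3.6) give $\|G_{j+1}\|_p\le(1+Ka_m)\|G_j\|_p$. Therefore

$$\|Z_{m_j}G_j\|_p\le K_T(1+|x|)\qquad(j\le J). \tag{3.12}$$

Subtracting (3.11) from (3.10), we get $e_{j+1}=e_j-d_j+f_j$. Here the $d_j=a_{m_j}D_{m_j}(X_{m_j})$ are martingale differences, and
$$|d_j|\le Ka_mZ_{m_j}G_j,\qquad |f_j|\le Ka_mZ_{m_j}|e_j|+Ka_m^2Z_{m_j}G_j.$$
The inequalities of Doob and Burkholder in Hilbert space [4] give
$$\Bigl\|\max_{j\le J}\Bigl|\sum_{i<j}d_i\Bigr|\Bigr\|_p\le K\Bigl\|\Bigl(\sum_{i<J}|d_i|^2\Bigr)^{1/2}\Bigr\|_p\le KJ^{1-q}\max_{i<J}\|d_i\|_p\le K_Ta_m^q(1+|x|).$$
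Put $e_j^*=\max_{i\le j}|e_i|$. Since $|e_0|\le Ka_m(1+|x|)$, we obtain, for $j\le J$,
$$\|e_j^*\|_p\le K_Ta_m^q(1+|x|)+Ka_m\sum_{i<j}\|e_i^*\|_p.$$
Gronwall's inequality yields $\|e_J^*\|_p\le K_Ta_m^q(1+|x|)$.

There is a random $j<J$ with $m_j<n\le m_{j+1}=\sigma_n$. By (3.9),
$$|X_n-\phi_{t_n-t_m}(x)|\le e_J^*+Ka_mZ_{m_j}G_j.$$
By (3.5) and (3.7),
$$R_n-|X_n|\le G_j\bigl(\Pi_{m_j,m_{j+1}}(c_2)-1\bigr)\le Ka_mZ_{m_j}G_j.$$
Finally, (3.12) gives $\|\max_{j<J}Z_{m_j}G_j\|_p\le K_TJ^{1/p}(1+|x|)$. Since $1-1/p\ge q$, both assertions follow. ∎

We now derive a recursion for $r_n$ over windows. Fix $T$. For large $n$, let $m=m(n)$ be the largest integer with $t_n-t_m\ge T$. Then $t_n-t_m\le T+a_1$ and $m(n)\to\infty$.

On $\{\sigma_m\ge n\}$ we have $\sigma_n=\sigma_m$. So (3.5) gives $1+R_n\le e^{-\mu T}(1+R_m)$, and hence $R_n\le e^{-\mu T}R_m$.

On $\{\sigma_m<n\}$ put $s=t_{\sigma_m}-t_m$. By (3.5),
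$$1+|X_{\sigma_m}|\le e^{-\mu s}(1+R_m),\qquad\text{and so}\qquad |X_{\sigma_m}|\le e^{-\mu s}R_m.$$
Apply Lemma 3.4 at the stopping time $\sigma_m$. On this event, $R_n$ exceeds $|\phi_{t_n-t_m-s}(X_{\sigma_m})|$ by at most a variable whose $L^p$ norm is at most $K_Ta_m^q(1+r_m)$.

Let $\eta^*(T)$ be the larger of $e^{-\mu T}$ and $\sup\{e^{-\mu s}\eta(t):s,t\ge0,\ s+t\ge T\}$. Since $\eta(t)\le e^{\mu t}$ and $\eta(t)\to0$, we have $\eta^*(T)\to0$ as $T\to\infty$. The two cases together give

$$r_n\le\bigl(\eta^*(T)+K_Ta_m^q\bigr)(1+r_m). \tag{3.13}$$

Let $0<\varepsilon<1$, and choose $T$ with $\eta^*(T)<\varepsilon$. Then $r_n\le\varepsilon(1+r_{m(n)})$ for all large $n$. By induction $\{r_n\}$ is bounded, and then $\limsup r_n\le\varepsilon/(1-\varepsilon)$. Hence $\|X_n\|_p\le r_n\to0$. This proves Theorem 1. ∎

### Proof of Theorem 2

We keep the notation above, with $\theta=0$.

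(i) Under A4, the same two cases give

$$r_n\le K_1e^{-\lambda T}r_m+K_Ta_m^q(1+r_m). \tag{3.14}$$

Take $\gamma'>\gamma$ with $q\gamma'<\lambda$. By (3.2), we can fix $T$ so that $K_1e^{-\lambda T}(a_m/a_n)^q\le1/4$. Then $r_n/a_n^q\le\frac12r_m/a_m^q+K_T$ for all large $n$. Hence $r_n=O(a_n^q)$.

(ii) Now $q=1/2$. We have $\|\Gamma\|\le\mu$. Differentiating the flow at $0$ in A4 gives $\|e^{-t\Gamma}\|\le K_1e^{-\lambda t}$.

Put $N(x)=M(x)-\Gamma x$. For every $\varepsilon>0$ we have $|N(x)|\le\varepsilon|x|+K_\varepsilon|x|^{p/2}$. So (i) gives $\|N(X_m)\|_2=o(a_m^{1/2})$.

Let $\xi_m\in C$. Combine (3.10) with (3.11) for the linear flow $e^{-t\Gamma}$, and multiply by $e^{\Delta\Gamma}$. Since $\|e^{\Delta\Gamma}\|\le e^{\mu t_\tau}$ and $\|e^{\Delta\Gamma}-I\|\le\mu a_m\tau e^{\mu t_\tau}$, we get
$$\bigl|e^{\Delta\Gamma}\widetilde X_{m'}-\widetilde X_m+a_mD_m(X_m)\bigr|\le KZ_m^*\bigl(a_m|N(X_m)|+a_m^2(1+|X_m|)\bigr).$$
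Put $I_m=1\{\xi_m\in C\}$ and $U_m=e^{-(t_n-t_m)\Gamma}$. Multiply by $I_mU_m$ and sum over $1\le m<n$. By (3.2) and (3.6), the errors have total $L^2$ norm at most
$$\sum_{m<n}a_me^{-\lambda(t_n-t_m)}\,o(a_m^{1/2})=o(a_n^{1/2}).$$
The variables $I_m(D_m(X_m)-D_m(0))$ are orthogonal, because each excursion ends no later than the next one starts. Their $L^2$ norms tend to $0$. Hence, in $L^2$,

$$U_{\sigma_n}\widetilde X_{\sigma_n}-U_{\sigma_1}\widetilde X_{\sigma_1}=-\sum_{1\le m<n}a_mU_mI_mD_m(0)+o(a_n^{1/2}). \tag{3.15}$$

We next treat the left side. By (3.5),
$$|U_{\sigma_1}\widetilde X_{\sigma_1}|\le Ke^{-\lambda t_n}Z_0,\qquad |U_{\sigma_n}\widetilde X_{\sigma_n}-X_n|\le R_n-|X_n|+Ka_n(1+R_n).$$
By (3.2), $e^{-\lambda t_n}=o(a_n^{1/2})$. Take $m=m(n)$ with $T=1$. On $\{\sigma_m<n\}$, Lemma 3.4 bounds the $L^p$ norm of $R_n-|X_n|$ by $Ka_n^{1-1/p}=o(a_n^{1/2})$. On the complement, its $L^2$ norm is at most $r_n\Pr(\sigma_m\ge n)^{1/2-1/p}$. This is also $o(a_n^{1/2})$, by stationarity and because $n-m\to\infty$. Thus the left side of (3.15) may be replaced by $X_n$.

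The variables $I_mD_m(0)$ are stationary martingale differences along the excursions. Let $S$ be their common covariance. By (3.8), their sum over $1\le m<n$ differs from $\sum_{k\le n}F(0,\xi_k)$ by at most $K(Z_0+Z_n)$. So $S$ is the limit in the statement.

The sum in (3.15) has covariance $\sum_{m<n}a_m^2U_mSU_m^*$. As $n\to\infty$, we have $a_m/a_n-e^{\gamma(t_n-t_m)}\to0$ uniformly for bounded $t_n-t_m$. Hence this covariance, divided by $a_n$, is a Riemann sum converging to the stated integral. Its tails are controlled by (3.2).

(iii) Now $\|N(X_m)\|_2=O(a_m)$. Divide (3.10) by $a_m$, and use (3.9) and $a_{m'}^{-1}-a_m^{-1}\le K\tau m^{\rho-1}$. On $\{\xi_m\in C\}$ we get
$$\Gamma\sum_{k=m+1}^{m'}X_k=\frac{\widetilde X_m}{a_m}-\frac{\widetilde X_{m'}}{a_{m'}}-D_m(X_m)+\zeta_m,$$
where
$$|\zeta_m|\le KZ_m^*\bigl(m^{\rho-1}|X_m|+|N(X_m)|+a_m(1+|X_m|)\bigr).$$
Sum over the visits to $C$ in $[1,n)$. In $L^2$, the $\zeta_m$ contribute $O(n^{\rho/2}+n^{1-\rho})$, and replacing $D_m(X_m)$ by $D_m(0)$ costs $O(t_n^{1/2})$.

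The terms $\widetilde X_{\sigma_1}/a_{\sigma_1}$ and $\sum_{k\le\sigma_1}X_k$ are fixed elements of $L^2$. We have $a_{\sigma_n}^{-1}\le a_n^{-1}+K(\sigma_n-n)$ and $\sigma_n-n\le Z_n$. So Hölder's inequality and $r_n=O(a_n^{1/2})$ show that $\widetilde X_{\sigma_n}/a_{\sigma_n}$ and $\sum_{n<k\le\sigma_n}X_k$ are $O(n^{\rho/2})$ in $L^2$. Therefore
$$\Gamma\sum_{k=1}^nX_k=-\sum_{1\le m<n}I_mD_m(0)+o(n^{1/2})\quad\text{in }L^2.$$
Since $\Gamma$ has the bounded inverse $\int_0^\infty e^{-t\Gamma}dt$, the assertion follows. ∎

### Proof of Theorem 3

Lemma 3.1, with $b_k=1$ and $\varepsilon_j=1/j$, shows that (i) implies (ii). Clearly (iii) implies (iv).

Assume (iv), and let $L$ be bounded on $A$. Take $\varphi=-2L$ off $A$ and $\varphi=B$ on $A$, with $B$ large, and then take $a<1/B$ small. As before,
$$\sup_nE\Bigl[\prod_{k\le n}(1+2aL(\xi_k))^p;\ \tau_A>n\Bigr]<\infty.$$
Since $(1+2aL)/(1+aL)\ge(1+2a)/(1+a)>1$, summation over $n$ gives (i) with $\varepsilon=a$.

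Assume (ii). Choose $c_2$ so that (3.5) holds for all $a\le1$, and let $a\le\min\{1,\varepsilon/(2c_2)\}$. Apply Lemma 3.0 with $w_k=\varepsilon L(\xi_{m+k})/2$ and $\vartheta=2c_2a/\varepsilon$, and redefine
$$Z_m=\tau^2\prod_{k\le\tau}(1+w_k)\le K\prod_{k\le\tau}(1+\varepsilon L(\xi_{m+k})).$$
Then (3.6) for $Z_m$, (3.7) and (3.8) hold with constants independent of $a$. Consequently Lemmas 3.2 to 3.4 and (3.14) hold with constants independent of $a$.

Fix $T$ with $K_1e^{-\lambda T}\le1/4$. For small $a$ and large $n$ we get $r_n\le r_{m(n)}/2+K_Ta^q$. So $\limsup r_n\le2K_Ta^q$, which is (iii). ∎

## 4. Applications of Theorem 1

We first consider chains with a drift function.

**A5.** There are a small set $C$, a $\pi$-integrable function $V:\mathcal Y\to[1,\infty)$ and a measurable function $W\ge\delta>0$ such that $PV\le e^{-W}V$ off $C$. The functions $PV$ and $L$ are bounded on $C$.

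With $W\equiv\delta$, this is the usual geometric drift condition.

**Corollary 1.** *Suppose that* A5 *holds.*

(i) *If $L^p\le Ke^W$, then the conditions of Theorem 1 hold for all gains satisfying* A1, *and the conditions of Theorem 3 hold.*

(ii) *Let $a_n=an^{-\rho}$ with $0<\rho\le1$. Suppose that for each $\varepsilon>0$ there is $K_\varepsilon$ with $L\le K_\varepsilon+\varepsilon(\log V)^\rho$. Then the conditions of Theorem 1 hold for every $p>1$.*

*Proof.* Write $\tau=\tau_C$. The process $V(\xi_k)\exp\sum_{i=1}^{k-1}W(\xi_i)$, $k\ge1$, stopped at $\tau$, is a supermartingale with initial mean $PV(y)$. The function $PV$ is bounded on $C$ and $\pi$-integrable. So it suffices to prove $E_y\Pi_{0,\tau}(c)^p\le K\,PV(y)$ for each $c$.

(i) Since $W\ge\delta$, we have $(1+\varepsilon L)^p\le e^W$ for small $\varepsilon$. Also $ca_k\le\varepsilon$ for all but finitely many $k$. Hence $\Pi_{0,\tau}(c)^p\le K\exp\sum_{i=1}^{\tau-1}W(\xi_i)$, and the required bound follows. The same argument gives Theorem 3(ii).

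(ii) Put $\Lambda=\tau+\max_{1\le k\le\tau}\log V(\xi_k)$. The maximal inequality for the supermartingale bounds the tails of both terms exponentially. Thus $E_ye^{\delta'\Lambda}\le K\,PV(y)$ for some $\delta'>0$. For $k\le\tau$ we have $L(\xi_k)\le K_\varepsilon+\varepsilon\Lambda^\rho$. Therefore
$$\log\Pi_{0,\tau}(c)\le cK_\varepsilon t_\tau+\Lambda\int_0^1\log(1+ca\varepsilon s^{-\rho})\,ds.$$
The integral tends to $0$ with $\varepsilon$, and $t_n=o(n)$. So for small $\varepsilon$ the right side is at most $K+\delta'\Lambda/p$. ∎

For a stable scalar Gaussian autoregression, A5 holds with $V=e^{\varepsilon y^2}$ and $W=\delta(1+y^2)$, for small $\varepsilon$ and $\delta$. Part (i) then allows every locally bounded $L$ with $\log L(y)=o(y^2)$. The condition in Theorem B is $L(y)=o(y^2)$.

**Corollary 2.** *Let $\{\xi_n\}$ be the M/M/1 queue on $\{0,1,\dots\}$, which moves from $y$ to $y+1$ with probability $\alpha\in(0,1/2)$ and otherwise to $\max\{y-1,0\}$. Let $L$ be nondecreasing, and let $a_n=an^{-\rho}$ with $0<\rho\le1$. Then the conditions of Theorem 1 hold if and only if $L(y)=o(y^\rho)$.*

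*Proof.* Assumption A5 holds with $C=\{0\}$, $V(y)=e^{\varepsilon y}$ for small $\varepsilon$, and constant $W$. So sufficiency follows from Corollary 1(ii).

Conversely, suppose that $L(y)\ge\kappa y^\rho$ for some $\kappa>0$ and infinitely many $y$. The event $\{\xi_0=2y\}$ has probability at least $e^{-Ky}$. On it, $\xi_k\ge y$ for all $k\le y$. Hence, for $A=\{0\}$, the left side of (2.3) is at least $e^{-Ky}(1+ca\kappa)^{py}$ for these $y$. For large $c$ this is unbounded. ∎

For the last application, put $\beta(n)=\int\sup_B|P^n(y,B)-\pi(B)|\,\pi(dy)$.

**Corollary 3.** *Let the chain be aperiodic, let $L$ be bounded, and let $a_n=an^{-\rho}$ with $0<\rho\le1$. Then the conditions of Theorem 1 hold, for one $p>1$ or for all, if and only if*

$$\beta(n)\,e^{ct_n}\to0\qquad\text{for every }c>0. \tag{4.1}$$

*Proof.* By (3.3) and the boundedness of $L$, Theorem 1(i) says that $E\exp(ct_{\tau_A})<\infty$ for all $c$ and all $A$ with $\pi(A)>0$.

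Suppose that this holds. We use the following result of Tuominen and Tweedie [13] for aperiodic chains. Let $\psi\ge2$ be nondecreasing with $n^{-1}\log\psi(n)\downarrow0$. Suppose that $E_y\sum_{k<\tau_C}\psi(k)$ is bounded on a small set $C$, and that $E\sum_{k<\tau_A}\psi(k)<\infty$ whenever $\pi(A)>0$. Then $\sum_n\psi(n)\beta(n)<\infty$. By (3.1) and Theorem 1(i), (ii), this applies to $\psi(n)=2e^{ct_n}$. Hence (4.1) holds.

Conversely, assume (4.1) and put $h(n)=\Pr(\tau_A>n)$. We may suppose that $h>0$. Consider $k$ blocks of length $n$, separated by gaps of length $n$. This gives
$$h(2kn)\le h(n)^k+k\beta(n).$$
Since $t_{2kn}\le t_n(1+\int_1^{2k}s^{-\rho}ds)$, we can fix $k\ge3$ with $t_{2kn}\le kt_n/2$ for all $n$. Choose $n_0$ with $h(n_0)\le e^{-1}$, and put $n_j=(2k)^jn_0$ and $\chi_j=-t_{n_j}^{-1}\log h(n_j)$. Then
$$\chi_{j+1}\ge\min\Bigl\{\tfrac32\chi_j,\ -t_{n_{j+1}}^{-1}\log\bigl(2k\beta(n_j)\bigr)\Bigr\}.$$
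The second entry tends to infinity by (4.1), so $\chi_j\to\infty$. By monotonicity, $h(n)e^{ct_n}\to0$ for every $c$. Together with (3.1), this gives $E\exp(ct_{\tau_A})<\infty$. ∎

**Remark.** For the gain $a/n$, condition (4.1) means mixing faster than every power of $n$. So geometric ergodicity is not necessary for mean convergence, and by Corollary 2 it is not sufficient when $L$ is unbounded.

The necessity in Theorems 1 and 3 concerns the whole class defined by $L$. A particular $F$ may converge in the mean although (2.3) fails. Our assumptions require $F$ to be Lipschitz in $x$, so they do not cover the merely measurable regression functions of [14]. We also do not treat chains whose kernel depends on the iterate, which are allowed in [2].
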